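\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{Invariance-frequencies as orbit spaces\\
and a short proof of block identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmentations used in contrastive learning give structure to the latent
space, and it is natural to ask how much of this structure is unique.
\citet{koyama} split the latent space into blocks called
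invariance-frequencies, and their main theorem states that these blocks are
identifiable under a transitivity assumption. In this paper, we give a simpler
proof by describing the blocks without reference to the representation: they
are the orbit spaces of the maximal families of augmentations that have a
nonzero common invariant space. The proof needs a weaker form of transitivity,
and it derives the pairing of the blocks, which the original proof assumes. It
also shows exactly what hypothesis is needed besides transitivity. Finally, we
give a short proof of a corrected form of their result on $L_0$ minimization.
\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder by comparing data points with their
augmented versions \citep{simclr}. One way to understand what it can learn is
to ask which parts of a representation are determined by the augmentations.
In this direction, \citet{content} showed that the \emph{content}, the block
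of latent variables that no augmentation changes, can be identified up to an
invertible map.

\citet{koyama} considered a finer decomposition, in which two latent
coordinates share a block when the same augmentations preserve them. Their
main theorem (Proposition 2.3, formalized in their Appendix A) states that all
of these blocks are identifiable if the augmentations act transitively in a
strong sense. Their proof compares two representations $h$ and $\tilde h$ in
three steps. It takes the blocks to be paired so that partners are preserved
by the same augmentations. It then computes that each component of
$\tilde h\circ h^{-1}$ depends on one block only. Lastly, it deduces the
invertibility of the components from that of their product. For the first step
it points to a preceding remark, but the preceding text does not compare two
representations.

In this paper, we work with one representation at a time and recover its
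blocks from the augmentations. If $\cS_k$ is the family of augmentations that
preserve the block $V_k$, then $V_k$ is the space of $\cS_k$-orbits in the
data space, and the families $\cS_k$ are singled out by a maximality property.
The first fact replaces the second and third steps above, and the second fact
proves the first step. The whole argument takes a few sentences and uses no
outside result (Appendix~\ref{app:main}).

\section{Identification of invariant spaces with orbits of augmentations}

\subsection{Invariance-adapted representations}

We begin with the setting of \citet{koyama}. Let $\cX$ be the data space and
$\cT$ any set of maps $\cX\to\cX$. A \emph{representation} is a bijection
$h:\cX\to\R^n$ with $n\ge1$. Each $T\in\cT$ has an invariant space and a set
of preserved coordinates,
\[
W_T=\{h(x): Tx=x\},\qquad A_T=\{i: h_i\circ T=h_i\}.
\]

\begin{definition}[\citealp{koyama}]\label{def:adapted}
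The representation $h$ is \emph{invariance-adapted} if, for every $T\in\cT$,
the space $W_T$ is spanned by the coordinate axes indexed by
$A_T$.\footnote{This is the meaning given in their introduction, in the
sentence after their Definition 2.1, and in their Section 4.1. The condition
inside that definition, taken alone, only defines $A_T$ and is met by every
bijection. We treat that reading in Section~\ref{sec:unique} as well.}
\end{definition}

For any representation, group the coordinates $i$ according to the set
$\{T: i\in A_T\}$. The groups span the \emph{invariance-frequencies}
$V_1,\dots,V_m$, so that $\R^n=\bigoplus_k V_k$. We write $p_k:\cX\to V_k$ for
the $V_k$-component of $h$, and
\[
\cS_k=\{T\in\cT: p_k\circ T=p_k\}
\]
for the family of $V_k$-fixing augmentations.

We need two notions for a family $\cS\subseteq\cT$. Its \emph{orbits} are the
classes of the equivalence relation generated by $x\sim Tx$ for $T\in\cS$, and
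$\cX/\cS$ is the set of orbits. We call $\cS$ \emph{anchored} for $h$ if some
coordinate of $h$ is preserved by all members of $\cS$.

\begin{definition}\label{def:transitive}
$\cT$ is \emph{transitive for $h$} if, for every $k$, any two points $x,y$
with $p_k(x)=p_k(y)$ lie in the same $\cS_k$-orbit.
\end{definition}

The \emph{strong} transitivity of \citet{koyama} asks that $y=Tx$ for some
$T\in\cS_k$, and so implies Definition~\ref{def:transitive}.\footnote{We let
$T$ depend on $x$ and $y$. Their printed order of quantifiers asks for one $T$
that serves all pairs, which is stronger still and forces $m=1$.}

\subsection{Uniqueness of the frequencies}\label{sec:unique}

The main result is the following. Its formal version and proof are in
Appendix~\ref{app:main}.

\begin{theorem}[Informal]\label{thm:main}
Under transitivity, the frequencies of an invariance-adapted representation
are the orbit spaces of the maximal anchored families. Hence two such
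representations differ only by a reordering of the frequencies and an
invertible map on each. The same holds for two representations, adapted or
not, that have the same anchored families.
\end{theorem}

The original statement can be read in more than one way, so we record how the
theorem relates to each reading.
\begin{enumerate}
\item With Definition~\ref{def:adapted} and strong transitivity, the original
statement is a special case of the theorem. This case is degenerate, because
every $T$ fixes $h^{-1}(0)$ and strong transitivity then forces $m=1$. Under
Definition~\ref{def:transitive}, every $m$ occurs (Section~\ref{sec:linear}).
\item The original proof does not use fixed points. It uses the assumption
that $\cS_k=\tilde\cS_k$ after reordering, where tildes refer to $\tilde h$.
This implies that the anchored families agree, so the theorem covers this
reading too.
\item If Definition~\ref{def:adapted} is dropped and nothing replaces it, the
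statement is false (Section~\ref{sec:affine}). In fact, agreement of the
anchored families is necessary for $\tilde h\circ h^{-1}$ to act block by
block (Remark~\ref{rem:converse}).
\end{enumerate}

\subsection{Minimizers of the sparse objective}\label{sec:sparse}

The other theoretical result of \citet{koyama}, their Proposition 2.2,
concerns a finite set $\cT$ of linear maps of $\R^n$. For a basis $P$, put
\[
L(P)=\sum_{T\in\cT}\max_u\|([T]_P-I)u\|_0,\qquad
L'(P)=\sum_{T\in\cT}\max_u\|([T]_P^{\,t}-I)u\|_0,
\]
where $[T]_P$ is the matrix of $T$ and $\|\cdot\|_0$ counts nonzero entries.
Their statement uses $L$ and their proof works with $L'$. The claim is that
minimization recovers an adapted basis up to mixing within each frequency.
This can fail for either loss (Section~\ref{sec:linear}), and the exact result
is as follows. Call a subspace \emph{$P$-coordinate} if it is spanned by a
subset of $P$.

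\begin{proposition}\label{prop:l0}
Suppose that, for some basis $P^*$, each $W_T=\ker(T-I)$ is $P^*$-coordinate
and $T$ maps the complementary $P^*$-coordinate subspace $W_T^c$ into itself.
Define $V_k$ and $\cS_k$ using the coordinates of $P^*$, and call a basis
\emph{unmixed} if each of its vectors lies in some $V_k$.
\begin{enumerate}
\item[(a)] $P$ minimizes $L$ if and only if every $W_T^c$ is $P$-coordinate.
It minimizes $L'$ if and only if every $W_T$ is $P$-coordinate.
\item[(b)] $P$ minimizes $L+L'$ if and only if it is unmixed.
\item[(c)] For either $L$ or $L'$ alone, all minimizers are unmixed if and
only if no $\cS_k$ contains another.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:l0}. The condition in (c) holds under
transitivity, as the proof of Theorem~\ref{thm:main} shows.

\section{Related works}

The closest work is \citet{koyama}, whose proof is the only one of this
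theorem that we know. The setting and the statement are theirs, and so is the
idea that transitivity makes an invariant function constant on the fibres of a
block. What we add is the characterization of the $\cS_k$ by maximality, which
turns that idea into a description of the blocks.

Describing a feature by its orbits is classical. In statistics, a function
whose fibres are the orbits of a group is called a maximal invariant, and it
is unique up to a bijection \citep[Chapter 6]{lehmann}. \citet{group} discuss
this notion for groups of augmentations, and \citet{dubois} study
self-supervised learning through an equivalence relation given by the
augmentations. In that language, we show that $p_k$ is a maximal invariant of
a family that can itself be recovered from $\cT$.

Meanwhile, several works extend \citet{content} to many blocks in a
probabilistic setting. \citet{eastwood} identify individual style variables
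from structured pairs of augmentations, and \citet{yao} identify the blocks
shared by subsets of views, together with their intersections. These results
concern minimizers of a training objective under smoothness and distributional
assumptions, and we do not reprove them.

We also mention \citet{lachapelle}, who show in another model that a sparsity
penalty leaves some mixing of the latent variables undetermined unless a
graphical criterion holds. Proposition~\ref{prop:l0}(c) is an elementary
result of the same kind.

\section{Examples}

\subsection{Linear case}\label{sec:linear}

Split the coordinates of $\cX=\R^n$ into $m$ nonempty blocks, and let
$\cT=\{M_1,\dots,M_m\}$, where the mask $M_j$ sets block $j$ to zero. The
identity representation is invariance-adapted, its frequencies are the given
blocks, and $\cS_k=\{M_j:j\ne k\}$. Applying the members of $\cS_k$ in turn
sends $v$ to $(0,\dots,v_k,\dots,0)$, so $\cT$ is transitive. By
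Remark~\ref{rem:onesided}, every invariance-adapted representation, even a
discontinuous one, is a blockwise reparametrization of the identity. For
$m\ge2$, strong transitivity fails here.

For the sparse objective, take the single reflection
$T=\operatorname{diag}(1,-1)$ of $\R^2$, whose frequencies are the two axes.
Both $L$ and $L'$ have minimum $1$. The basis $(e_1+e_2,e_2)$ minimizes $L$,
the basis $(e_1,e_1+e_2)$ minimizes $L'$, and both mix the two frequencies.

\subsection{Affine case}\label{sec:affine}

Let $\cX=\R^2$, let $\cT$ consist of all horizontal and all vertical
translations, including the identity, and put
\[
h(a,b)=(a,b),\qquad \tilde h(a,b)=(a+b,\;a-b).
\]
Then $h$ has two frequencies, and $\cT$ is strongly transitive for it. Each
coordinate of $\tilde h$ is preserved by the identity alone. So $\tilde h$ has
one frequency, whose fibres are single points, and $\cT$ is strongly
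transitive for $\tilde h$ too. Thus strong transitivity alone does not even
determine the number of frequencies.

If $\cT$ is enlarged to all translations, both representations have two
frequencies and strong transitivity still holds, but $\tilde h\circ h^{-1}$
mixes the frequencies. This reflects the familiar fact that disentanglement is
relative to a chosen decomposition of the group \citep{higgins}.

\section{Conclusion}

We have shown that, under transitivity, the invariance-frequencies are the
orbit spaces of the maximal anchored families, and that block identifiability
follows at once. The argument needs no topology, probability or group
structure. It concerns exact invariance, and it leaves open when the
Lasso-type contrastive loss of \citet{koyama} finds an invariance-adapted
representation.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{theorem*}[Formal version]
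Let $h$ and $\tilde h$ be representations for which $\cT$ is transitive.
Suppose that both are invariance-adapted or, more generally, that they have
the same anchored families. Then $m=\tilde m$ and, after reordering, there are
bijections $\phi_k:V_k\to\tilde V_k$ with $\tilde p_k=\phi_k\circ p_k$. That
is,
\[
\tilde h\circ h^{-1}(v_1,\dots,v_m)=(\phi_1(v_1),\dots,\phi_m(v_m)).
\]
\end{theorem*}

\begin{proof}
The surjection $p_k$ is constant on $\cS_k$-orbits, so by transitivity its
fibres are exactly these orbits. It therefore induces a bijection
$\cX/\cS_k\to V_k$.

If $\cS_k\subseteq\cS_j$, then $p_j$ is constant on the fibres of $p_k$, and
so $j=k$ because distinct blocks of $\R^n$ vary independently. Since the
anchored families are the subsets of the $\cS_k$, it follows that
$\cS_1,\dots,\cS_m$ are the maximal anchored families, each listed once.

Both facts also hold for $\tilde h$, which has the same anchored families: for
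an adapted representation, $\cS$ is anchored exactly when
$\bigcap_{T\in\cS}W_T\neq\{0\}$, that is, when $\cS$ has more than one common
fixed point in $\cX$. Hence $m=\tilde m$ and $\cS_k=\tilde\cS_k$ after
reordering, and $\phi_k$ is the composite
$V_k\cong\cX/\cS_k\cong\tilde V_k$.
\end{proof}

The following remarks are complements and are not needed for the proof.

\begin{remark}[Converse and regularity]\label{rem:converse}
If $\tilde p_k=\phi_k\circ p_k$ with $\phi_k$ bijective, then
$\cS_k=\tilde\cS_k$. So the conclusion implies that the anchored families
agree. Also, $\phi_k$ is the restriction of $\tilde p_k\circ h^{-1}$ to $V_k$,
and $\phi_k^{-1}$ is the restriction of $p_k\circ\tilde h^{-1}$ to
$\tilde V_k$. Thus each $\phi_k$ is a homeomorphism, a diffeomorphism or a
linear isomorphism whenever $\tilde h\circ h^{-1}$ is.
\end{remark}

\begin{remark}[Transitivity for $h$ only]\label{rem:onesided}
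Like the formal statement of \citet{koyama}, the theorem places its
assumptions on both representations. In readings 1 and 2 of
Section~\ref{sec:unique}, Definition~\ref{def:transitive} for $h$ alone is
enough. Indeed, each $\cS_k$ is still a maximal anchored family for
$\tilde h$, so it equals $\tilde\cS_k$ after reordering. Then $\tilde p_k$ is
constant on the fibres of $p_k$, so $\tilde p_k=\phi_k\circ p_k$ for some map
$\phi_k$.

If the pairing is assumed, the product of the $\phi_k$ is the bijection
$\tilde h\circ h^{-1}$, so each is a bijection, as in \citet{koyama}. If both
representations are adapted, maximality shows that the set of common fixed
points of $\cS_k$ is $h^{-1}(V_k)=\tilde h^{-1}(\tilde V_k)$. Both $p_k$ and
$\tilde p_k$ restrict to bijections on this set, so $\phi_k$ is a bijection.
The values $\tilde p_1(x),\dots,\tilde p_m(x)$ then determine $x$, so
$\tilde h$ has no further frequency.
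\end{remark}

\section{Proof of Proposition \ref{prop:l0}}\label{app:l0}

\begin{proof}
The map $T-I$ vanishes on $W_T$ and sends $W_T^c$ injectively into itself, so
its image is $W_T^c$. In particular, $V_k\subseteq W_T$ for $T\in\cS_k$, and
$V_k\subseteq W_T^c$ otherwise.

(a) For a real matrix $M$, the value $\max_u\|Mu\|_0$ is the number of nonzero
rows, because finitely many hyperplanes do not cover $\R^n$. So the $T$-term
of $L(P)$ is the dimension of the smallest $P$-coordinate subspace containing
$W_T^c$, and the $T$-term of $L'(P)$ is the number of vectors of $P$ outside
$W_T$. Both are at least $\dim W_T^c$. Equality holds in the first case
exactly when $W_T^c$ is $P$-coordinate, and in the second exactly when $W_T$
is. The basis $P^*$ attains all of these bounds at once.

(b) Since $P^*$ minimizes both losses, $P$ minimizes their sum exactly when it
minimizes each. By (a), this says that, for every $T$, each vector of $P$ lies
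in $W_T$ or in $W_T^c$. The nonzero intersections obtained by choosing one of
$W_T,W_T^c$ for every $T$ are the $V_k$, so this says that $P$ is unmixed.

(c) If no $\cS_k$ contains another, then
\[
V_k=\bigcap_{T\in\cS_k}W_T=\bigcap_{T\notin\cS_k}W_T^c .
\]
An intersection of $P$-coordinate subspaces is $P$-coordinate. So by (a),
every $V_k$ is $P$-coordinate for any minimizer $P$ of either loss, and $P$ is
unmixed.

Conversely, suppose that $\cS_j\subsetneq\cS_k$, and take vectors $e\in V_j$
and $f\in V_k$ of $P^*$. Every $W_T$ that contains $e$ contains $f$, so
replacing $e$ by $e+f$ gives a minimizer of $L'$. Every $W_T^c$ that contains
$f$ contains $e$, so replacing $f$ by $e+f$ gives a minimizer of $L$. Neither
basis is unmixed.
\end{proof}

\end{document}
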